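# The resolution limit of monotone fusion penalties in sign-constrained feature selection and grouping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far apart the distinct values of a sparse non-negative regression vector must be for the global minimizer of a penalized least squares criterion to equal the oracle estimator. The errors are Gaussian, and the sparse eigenvalues of the design are bounded above and below. The penalty may be any function, fixed in advance, that does not increase when gaps between coefficients shrink and that is a sum of terms involving at most $d\ge2$ coefficients each. Suppose that at most $s$ of the $p$ coefficients are positive, in groups of size at least $m<s$. We show that the smallest squared separation allowing uniform oracle recovery with probability $1-1/p$ has order $n^{-1}\sigma^2\{1+s/(md^2)\}\log p$. Thus monotone pairwise penalties lose a factor $s/m$, and interactions of order $(s/m)^{1/2}$ are necessary and sufficient to remove the loss. The all-pairs estimator of Qin et al. (2021) loses more. For one positive group of size $s\to\infty$, with $p/s\to\infty$ and an orthogonal design, its best tuning has the sharp threshold $2n^{-1}\sigma^2(p/s)\log s$. A non-monotone pairwise penalty avoids both losses.

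**Keywords** Feature grouping · Lower bound · Markov's inequality · Non-negative · Oracle property

## 1 Introduction

Consider $n$ observations from the linear model

$$y=X\beta^0+\epsilon, \tag{1}$$

where $\beta^0\in\mathbb R^p$ is non-negative, sparse and has groups of equal entries. A procedure has the oracle property if, with high probability, it returns the fit that one would compute from the true support and the true groups. The usual way to seek this property is to penalize comparisons of two coefficients at a time. Examples are the fused lasso (Tibshirani et al. 2005), OSCAR (Bondell and Reich 2008), the clustered lasso (She 2010), grouping pursuit (Shen and Huang 2010; Shen et al. 2012; Zhu et al. 2013) and concave pairwise fusion (Ma and Huang 2017).

Qin et al. (2021) combine truncated $l_1$ penalties on the coefficients and their differences with a quadratic penalty on negative values. Their Theorem 4 states the oracle property for the resulting nnFSG estimator. The separation that it requires grows with the sparsity, but only logarithmically with $p$. We determine how far a result of this kind can go, for that penalty and for any replacement of a similar form.

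Earlier work obtains logarithmic dependence in other ways. Ma and Huang (2017) show that the oracle estimator is a *local* minimizer. Ke et al. (2015) build the penalty from a preliminary estimate. Wang et al. (2022) constrain the number of distinct values and prove a matching minimax lower bound, and Behdin et al. (2026) penalize that number.

The closest work is Stokell et al. (2021). They observe that all-pairs penalties favor unequal groups, and they stress the difference between local and global guarantees. They prove a global guarantee, for balanced groups of categorical levels, using a penalty on order statistics. A related effect is the resolution limit of modularity in networks (Fortunato and Barthélemy 2007). To our knowledge, it was not known whether some other monotone pairwise penalty could be optimal, or how many coefficients an optimal one must compare at once.

There are three contributions.

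First, we find the order of the optimal separation for global minimizers over all fixed monotone penalties with interactions of order $d$, on every design with bounded sparse eigenvalues. The lower bound allows arbitrary weights, arbitrary shapes and discontinuities. The upper bound is attained by an explicit penalty built from Chebyshev polynomials.

Second, we show that the nnFSG penalty on the complete graph needs a separation that is polynomial in $p$ for one positive group of fixed size, even with data-dependent tuning. For one growing group of size $o(p)$ and an orthogonal design, we find the exact constant. In particular, Theorem 4 of Qin et al. (2021) does not hold for the global minimizer.

Third, we show that monotonicity cannot be dropped from the lower bound. A pairwise penalty that returns to zero at large distances attains the logarithmic rate.

The lower bound borrows the polynomial method of complexity theory. This consists of symmetrization (Minsky and Papert 1969) followed by Markov's inequality on a grid (Ehlich and Zeller 1964; Nisan and Szegedy 1994). Chebyshev polynomials were used for counting distinct elements by Wu and Yang (2019). Lower bounds over a whole class of penalties were proved by Zhang et al. (2017), for prediction with coordinate-separable penalties.

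Section 2 sets up the problem, and Sect. 3 states the results. An explicit example is worked out in Sect. 4, and Sect. 5 concludes. All proofs are in the Appendix.

We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of non-zero entries. The indicator vector of a set $A$ is $\mathbf 1_A$, and $e_j=\mathbf 1_{\{j\}}$. The standard normal distribution function is $\Phi$.

## 2 Penalized optimization problem

Fix integers $1\le m<s\le p$ and a number $\gamma>0$. Let $\Theta(s,m,\gamma)$ be the set of vectors $\beta\ge0$ with the following properties:

- $\|\beta\|_0\le s$;
- each positive value of $\beta$ occurs at least $m$ times;
- distinct numbers among $0,\beta_1,\dots,\beta_p$ differ by at least $\gamma$.

Let $G_0$ be the zero set of $\beta^0$, and let $G_1,\dots,G_K$ be its positive level sets. The oracle estimator $\hat\beta^{\rm ora}$ is the least squares fit among non-negative vectors that vanish on $G_0$ and are constant on each $G_k$. We study the problem

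$$\min_{\beta\ge0}\ Q(\beta),\qquad Q(\beta)=\frac1{2n}\|y-X\beta\|^2+J(\beta). \tag{2}$$

**Definition 1** A penalty $J:[0,\infty)^p\to\mathbb R$ has *order $d$* if $J(\beta)=\sum_{|T|\le d}J_T(\beta_T)$ for some real-valued functions $J_T$. It is *monotone* if

$$J\{\phi(\beta_1),\dots,\phi(\beta_p)\}\le J(\beta)$$

for every $\beta\ge0$ and every non-decreasing, 1-Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)=0$.

Monotonicity says that shrinking gaps, including the gap to zero, never costs anything. It is required of the total $J$, and not of the individual terms. For example,

$$J(\beta)=\sum_j\rho_1(\beta_j)+\sum_{j<j'}\rho_2(|\beta_j-\beta_{j'}|) \tag{3}$$

is monotone and of order two whenever $\rho_1,\rho_2$ are non-decreasing with $\rho_1(0)=\rho_2(0)=0$. So are its versions with non-negative weights on any graph, and so is OSCAR.

The nnFSG criterion on the complete graph takes $\rho_i(x)=\lambda_i\min\{|x|/\tau,1\}$. It replaces the constraint $\beta\ge0$ by the term $\lambda_3\sum_j(\min\{\beta_j,0\})^2$. If the oracle estimator minimizes that criterion over $\mathbb R^p$, then it also solves (2). Our lower bounds therefore apply to nnFSG for every $\lambda_3$.

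**Definition 2** A penalty $J$ *resolves* $\Theta(s,m,\gamma)$ *at level $\delta$* if, for every $\beta^0$ in this class, $\hat\beta^{\rm ora}$ is the unique solution of (2) with probability at least $1-\delta$. The penalty may depend on $X,\sigma,s,m,\gamma$ and $\delta$, but not on $y$.

Two assumptions are used throughout.

(A1) $\epsilon\sim N(0,\sigma^2I)$, and $X$ is deterministic.

(A2) $\|v\|^2\le n^{-1}\|Xv\|^2\le\kappa\|v\|^2$ whenever $\|v\|_0\le4s$.

The lower constant in (A2) is set to one by rescaling. The assumption allows $p\gg n$.

## 3 Separation required by fusion penalties

### 3.1 Lower bound

**Theorem 1** *Assume (A1)–(A2). There are an absolute constant $c>0$ and a number $\delta_0(\kappa)>0$ with the following property. If a monotone penalty of order $d$ resolves $\Theta(s,m,\gamma)$ at a level $\delta\le\delta_0(\kappa)$, then*

$$\gamma^2\ge\frac{c}{\kappa^3}\,\frac{\sigma^2\log(1/\delta)}{n}\left(1+\frac{s}{md^2}\right).$$

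The proof uses only vectors with at most two positive groups and at most $s$ non-zero entries. Adding the constraint $\|\beta\|_0\le s$ to (2) therefore does not help. The proof also applies if uniqueness is replaced by any fixed rule for choosing among minimizers.

The idea is to consider the penalty for detaching a coefficient from $N$ others that share its value. Averaged over labels, this is a polynomial in $N$ of degree less than $d$. It must be small at $N=0$, because the oracle estimator is not shrunk. It must be large at $N=m$, or noise would split small groups. It must stay below a multiple of $\gamma^2$ for $N$ up to order $s$, or large groups would absorb small ones. A polynomial of low degree cannot rise quickly and then stay bounded for so long.

### 3.2 A penalty attaining the bound

For $d\ge2$ and $\delta\in(0,1)$, put

$$L=\log(8p/\delta),\qquad \nu_0=\min\{\lfloor d/2\rfloor,\lfloor(s/m)^{1/2}\rfloor\}.$$

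Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and define the Jackson-type kernel

$$K_\nu(x)=\left[\frac{s\{1-T_\nu(1-2x/s)\}}{2\nu^2x}\right]^2 .$$

This is a non-negative polynomial of degree $2\nu-2$. Set

$$h(x)=600\kappa\Big\{\frac Lm K_{\nu_0}(x)+\frac1s\sum_{i\ge0:\ 2^i\le\nu_0}4^iK_{2^i}(x)\Big\},\qquad H=\int_0^sh(x)\,dx .$$

Let $F$ be the polynomial with $F''=h$ and $F(0)=F'(0)=0$. If the positive level sets of $\beta$ have sizes $m_1,m_2,\dots$, define

$$J_d(\beta)=\frac{\sigma^2}n\Big\{H\|\beta\|_0+F(\|\beta\|_0)-\sum_kF(m_k)\Big\}. \tag{4}$$

**Lemma 1** *The penalty $J_d$ is monotone and has order $d$. For an absolute constant $C$,*

$$85\kappa L\le H\le C\kappa L\{1+s/(md^2)\}.$$

*Moreover, $\bar F(x)=F(x)/x$ is non-decreasing on $(0,\infty)$. Whenever $m\le M\le s$ and $1\le r\le M/2$,*

$$r\{\bar F(M)-\bar F(r)\}>2\kappa\{r\log(eM/r)+L\}. \tag{5}$$

**Theorem 2** *Assume (A1)–(A2), and let $d\ge2$. There is an absolute constant $C$ such that $J_d$ resolves $\Theta(s,m,\gamma)$ at level $\delta$ whenever*

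$$\gamma^2\ge C\kappa\,\frac{\sigma^2\log(8p/\delta)}n\left(1+\frac s{md^2}\right).$$

Let $\gamma_d$ be the infimum of those $\gamma$ for which some monotone penalty of order $d$ resolves $\Theta(s,m,\gamma)$ at level $1/p$. The two theorems give the following.

**Corollary 1** *Under (A1)–(A2), for all $d\ge2$, all $1\le m<s\le p$ and all $p\ge p_0(\kappa)$,*

$$\gamma_d^2\asymp\frac{\sigma^2\log p}{n}\left(1+\frac s{md^2}\right),$$

*with constants depending only on $\kappa$.*

The first step in the proof of Theorem 1 applies to any estimator. It shows that $\sigma^2\log p/n$ cannot be improved in order at this level. Monotone penalties therefore attain the optimal order exactly when $d$ is at least of order $(s/m)^{1/2}$.

### 3.3 The all-pairs penalty

For $d=2$, the penalty (4) counts the positive coefficients and the unequal pairs *among them*. The penalty (3) also charges each pair made of a positive coefficient and a zero. This brings $p$ into the threshold, and no tuning can remove it.

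Let $\beta^0=\gamma\mathbf 1_G$ with $|G|=s\ge2$. Let $\mathcal O$ be the event that $\hat\beta^{\rm ora}$ is non-zero and solves (2) for *at least one* penalty of the form (3). Here $\rho_1$ and $\rho_2$ are non-decreasing, vanish at zero, and may be chosen after seeing both $y$ and $\beta^0$.

**Theorem 3** *Assume (A1)–(A2) with $\kappa$ fixed. Let $p/s\to\infty$, and fix $\eta\in(0,2)$.*

1. *We have ${\rm pr}(\mathcal O)\to0$ if $s$ is fixed and $n\gamma^2/\sigma^2=o(p)$. The same holds if $s\to\infty$ and*
$$\kappa^2n\gamma^2/\sigma^2\le(2-\eta)(p/s)\log s .$$

2. *Suppose that $X^\top X=nI$, that $s\to\infty$, and that*
$$n\gamma^2/\sigma^2\ge(2+\eta)(p/s)\log s .$$
*Then there are deterministic $\lambda_1,\lambda_2,\tau>0$ such that, with probability tending to one, $\hat\beta^{\rm ora}$ is the unique minimizer of the nnFSG criterion for every $\lambda_3\ge0$.*

For orthogonal designs $\kappa=1$, so the two parts meet at the constant 2. Part 1 also covers the usual high-dimensional regime. If $s,\gamma,\sigma$ are fixed and $p/n\to\infty$, then with probability tending to one no choice of $(\lambda_1,\lambda_2,\lambda_3,\tau)$ makes the oracle estimator a global minimizer.

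### 3.4 Dropping monotonicity

Consider a pairwise penalty that charges only for small non-zero differences:

$$J^\circ(\beta)=\lambda\|\beta\|_0+\lambda\,\#\{j<j':0<|\beta_j-\beta_{j'}|<\tau\}.$$

Take $\lambda=11\kappa\sigma^2L/n$ and $\tau=14\sigma(\kappa L/n)^{1/2}$. Discouraging nearby distinct values is similar in spirit to the repulsive priors of Petralia et al. (2012).

**Theorem 4** *Under (A1)–(A2), $J^\circ$ resolves $\Theta(s,1,\gamma)$ at level $\delta$ whenever $\gamma\ge17\sigma(\kappa L/n)^{1/2}$.*

The loss in Corollary 1 thus comes from the combination of low order and monotonicity. Neither condition alone causes it.

## 4 An explicit example

We check that the hypotheses of Theorem 4 of Qin et al. (2021) can hold while its conclusion fails for the global minimizer. We use their notation, and read their $\gamma_{\min}$ as the smallest gap between distinct values.

Take the complete graph, $p=n$ and $X=n^{1/2}I$. With $u=\sigma(\log n/n)^{1/2}$, let

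$$\beta^0=100u\,(1,1,0,\dots,0)^\top,\qquad \tau=40u,\qquad\lambda_1=\lambda_2=120u^2 .$$

Take $s^*=K^*=2$, so that $|\mathcal N|=1$ and $\mathcal D=n^{1/2}$.

Their assumptions (A1)–(A3) hold. In their (A4), the left side is $0.9$ and the right side is at least one. Also $\gamma_{\min}>2\tau$. The left sides of the three remaining conditions are $800\log n$, $9\log n$ and $(9/4)\log n$. The right sides are at most $2\log(2n)$, $4\log n$ and $2\log n$.

With probability tending to one, the fitted oracle level $\hat\alpha$ lies in $(40u,101u)$. The oracle estimator then pays a fusion penalty of $2(p-2)\lambda_2=240(p-2)u^2$. It improves on the loss of the zero vector by only $\hat\alpha^2<10201u^2$. Hence the zero vector has a smaller criterion value once $p\ge45$.

The source of the discrepancy is that their (A4) counts pairs inside the support, whereas the criterion also contains the $s(p-s)$ pairs that leave it. The example does not exclude that an algorithm started near $\beta^0$ stops at the oracle estimator. That point would be a non-global minimizer.

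## 5 Conclusions

For global minimizers with a fixed monotone penalty of order $d$, and designs with bounded sparse eigenvalues, uniform oracle recovery multiplies the optimal squared separation by a factor of order $1+s/(md^2)$. The all-pairs penalty can be much worse, because it counts comparisons with the zero group.

The results concern exact recovery of the oracle estimator when the arrangement of the groups is unknown. They do not restrict selected local minimizers, weights estimated from the response, or graphs already known to match the groups. The penalties $J_d$ and $J^\circ$ establish statistical attainability, and we make no claim that they can be minimized efficiently.

## Appendix

**Preliminaries.** Replace $y,X,\beta$ by $y/\sigma$, $X/n^{1/2}$, $n^{1/2}\beta/\sigma$, and multiply the criterion by $n/\sigma^2$. This preserves order and monotonicity. From now on $\sigma=1$,

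$$Q(\beta)=\tfrac12\|y-X\beta\|^2+J(\beta),\qquad \|v\|^2\le\|Xv\|^2\le\kappa\|v\|^2\quad(\|v\|_0\le4s),$$

and $\gamma$ stands for $n^{1/2}\gamma/\sigma$.

Let $Z$ have columns $X\mathbf 1_{G_k}$, $k\ge1$, and let $P$ be the projection onto their span. Let $\hat\beta^{\rm ols}=\sum_k\hat\alpha_k\mathbf 1_{G_k}$ be the unconstrained fit on the true groups. It equals $\hat\beta^{\rm ora}$ when all $\hat\alpha_k\ge0$. Since $Z^\top Z\succeq{\rm diag}(|G_k|)$, each $\hat\alpha_k$ is normal, with mean the true level $\alpha_k$ and variance at most $1/|G_k|$.

Put $\xi=X^\top(I-P)\epsilon$ and $\xi(B)=\sum_{j\in B}\xi_j$. The Gaussian vector $\xi$ is independent of $\hat\alpha$. For $k\ge1$, $|B|\le s$ and $j\in G_k$,

$$\xi(G_k)=0,\qquad {\rm var}\,\xi(B)\le\kappa|B|,\qquad {\rm var}\,\xi_j\ge1-1/|G_k|.$$

The last bound holds because ${\rm var}\,\xi_j=\min_a\|X(e_j-\sum_ka_k\mathbf 1_{G_k})\|^2$. Finally, with $v=\beta-\hat\beta^{\rm ols}$,

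$$Q(\beta)-Q(\hat\beta^{\rm ols})=\tfrac12\|Xv\|^2-\xi^\top v+J(\beta)-J(\hat\beta^{\rm ols}). \tag{6}$$

**Proof of Theorem 1** Put $t=\{\log(1/\delta)\}^{1/2}/(4\kappa)$. Choose $\delta_0(\kappa)\le0.01$ so that every $\delta\le\delta_0(\kappa)$ satisfies

$$\delta<\{\Phi(t/4)-1/2\}\{1-\Phi(4\kappa t)\}. \tag{7}$$

This is possible because the right side is $\delta^{1/2+o(1)}$ as $\delta\to0$.

We use one observation repeatedly. Under any $\beta^0\in\Theta(s,m,\gamma)$, an event of probability greater than $\delta$ contains an outcome at which $\hat\beta^{\rm ora}$ solves (2). Since $J$ does not depend on $y$, each such outcome gives a deterministic inequality for $J$.

*Step 1: a two-point bound.* Take $|A|=m$ and $j\notin A$. Compare the true vectors $\gamma\mathbf 1_A$ and $\gamma\mathbf 1_{A\cup\{j\}}$. The event that (2) has a unique solution with non-zero $j$th entry has probability at most $\delta$ under the first. It has probability at least $1/2-\delta$ under the second. The two mean vectors are at distance at most $\kappa^{1/2}\gamma$, so the Neyman–Pearson lemma gives

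$$\kappa^{1/2}\gamma\ge\Phi^{-1}(1-\delta)+\Phi^{-1}(1/2-\delta)\ge\Phi^{-1}(1-\delta)-0.03 .$$

We have $\Phi^{-1}(1-\delta)>2.3$, and $\Phi^{-1}(1-\delta)>4\kappa t$ by (7). Hence

$$\gamma\ge t,\qquad\gamma+8\le5\kappa^{1/2}\gamma . \tag{8}$$

For disjoint sets $A$ and $B$, monotonicity implies that $J(a\mathbf 1_{A\cup B}+b\mathbf 1_B)$ is non-decreasing in $a\ge0$ and in $b\ge0$. Define

$$\Delta(A,B)=J(\gamma\mathbf 1_{A\cup B}+t\mathbf 1_B)-J(\gamma\mathbf 1_{A\cup B})\ge0 .$$

*Step 2: groups must not merge.* Suppose that $|A|,|B|\ge m$ and $|A|+|B|\le s$. Let $\beta^0$ have level $\gamma+2|A|^{-1/2}$ on $A$, level $2\gamma+6$ on $B$, and be zero elsewhere. With probability at least $0.9$,

$$\gamma\le\hat\alpha_1\le\gamma+4|A|^{-1/2},\qquad 2\gamma+4\le\hat\alpha_2\le2\gamma+8 .$$

Then $\hat\alpha_2-\hat\alpha_1\ge\gamma\ge t$, so $J(\gamma\mathbf 1_{A\cup B}+t\mathbf 1_B)\le J(\hat\beta^{\rm ols})$. Apply (6) to $\beta=\gamma\mathbf 1_{A\cup B}$, for which $\xi^\top v=0$. At an outcome where the oracle estimator is optimal, we obtain

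$$\Delta(A,B)\le\tfrac\kappa2\{16+|B|(\gamma+8)^2\}\le U|B|,\qquad U=25\kappa^2\gamma^2 . \tag{9}$$

*Step 3: an isolated group must not be shrunk.* Let $|B|=m$, $\omega=t/(4m^{1/2})$ and $a\ge\gamma$. Take $\beta^0=(a+\omega)\mathbf 1_B$. The event $a+\omega\le\hat\alpha_1\le a+2\omega$ has probability at least $\Phi(t/4)-1/2>\delta$. Monotonicity and comparison with $a\mathbf 1_B$ in (6) give

$$J\{(a+\omega)\mathbf 1_B\}\le J(a\mathbf 1_B)+2\kappa m\omega^2=J(a\mathbf 1_B)+\kappa t^2/8 .$$

Apply this $4m$ times, starting at $a=\gamma$. Since $4m\omega\ge t$,

$$\Delta(\emptyset,B)\le\kappa mt^2/2 . \tag{10}$$

*Step 4: a small group must not split.* Let $|A|=m$, $j\notin A$ and $G=A\cup\{j\}$. Take $\beta^0=\gamma\mathbf 1_G$. We have ${\rm var}\,\xi_j\ge1/2$. By independence and (7), the event

$$0\le\hat\alpha_1-\gamma\le t/(4|G|^{1/2}),\qquad\xi_j\ge2^{3/2}\kappa t$$

has probability greater than $\delta$. On this event, take $\beta=\gamma\mathbf 1_G+te_j$ in (6). Then $\xi^\top v=t\xi_j$ and $\|v\|\le5t/4$. Also $J(\hat\beta^{\rm ols})\ge J(\gamma\mathbf 1_G)$. Therefore

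$$\Delta(A,\{j\})\ge(2^{3/2}-25/32)\kappa t^2\ge2\kappa t^2 . \tag{11}$$

*Step 5: symmetrization.* Fix a set $S$ of $s$ coordinates. For integers $N,r\ge0$ with $N+r\le s$, let $g(N,r)$ be the average of $\Delta(A,B)$ over disjoint $A,B\subset S$ with $|A|=N$ and $|B|=r$.

The contribution of a term $J_T$ to $\Delta(A,B)$ depends only on which elements of $T\cap S$ lie in $A$, in $B$, or in neither. A given assignment, with $i$, $i'$ and $i''$ elements of the three kinds, has probability

$$\frac{(N)_i\,(r)_{i'}\,(s-N-r)_{i''}}{(s)_{i+i'+i''}},$$

where $(x)_i$ is the falling factorial. This is a polynomial in $(N,r)$ of degree at most $d$. Assignments with $i'=0$ contribute zero, and all the others contain the factor $r$. Thus $g(N,r)=r\,q(N,r)$ for a polynomial $q$ of total degree at most $d-1$.

Let $N_0=\lfloor s/2\rfloor\ge s/3$. If $N_0<8md^2$, then $s/(md^2)<24$ and the theorem follows from $\gamma\ge t$. Assume therefore that $N_0\ge8md^2$. By (9)–(11),

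$$0\le q\le U\ \text{ at the integer points of }[m,N_0]^2,\qquad q(m,1)-q(0,m)\ge\kappa t^2 .$$

Markov's inequality (Borwein and Erdélyi 1995) states that a polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le2d^2N_0^{-1}\max|f|$ on $[0,N_0]$. Let $\Lambda$ be the maximum of $|q|$ on $[0,N_0]^2$. Both partial derivatives of $q$ are then bounded by $2d^2\Lambda/N_0$ on this square.

Every point of the square is within $m$, in each coordinate, of an integer point of $[m,N_0]^2$. Hence

$$\Lambda\le U+4md^2\Lambda/N_0\le U+\Lambda/2,$$

so $\Lambda\le2U$. Using the derivative bound once more,

$$\kappa t^2\le q(m,1)-q(0,m)\le\frac{8md^2U}{N_0}\le\frac{600\kappa^2md^2\gamma^2}{s}.$$

Together with $\gamma\ge t$, this proves the theorem. □

**Proof of Lemma 1** The polynomial $F$ has degree at most $2\nu_0\le d$ and vanishes at zero. So it is a linear combination of $\binom x1,\dots,\binom xd$. The quantity

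$$\binom{\|\beta\|_0}{r}-\sum_k\binom{m_k}{r}$$

counts the sets of size $r$ on which $\beta$ is positive and not constant. Hence $J_d$ has order $d$.

Since $h\ge0$, the function $F$ is convex and superadditive. Merging two positive groups therefore does not increase $J_d$. Now make one zero coordinate positive. Suppose that the support previously had size $a$, and that the coordinate joins a group of size $b\le a$, with $b=0$ for a new group. The penalty changes by

$$H+\{F(a+1)-F(a)\}-\{F(b+1)-F(b)\}.$$

By convexity,

$$\text{this change is at least }H,\text{ and it is at most }2H\text{ if }a+1\le s. \tag{12}$$

A map $\phi$ as in Definition 1 can only merge groups or send them to zero. Thus $J_d$ is monotone.

For $x=s\sin^2\theta$ with $0<\theta\le\pi/2$, we have $K_\nu(x)=\{\sin\nu\theta/(\nu\sin\theta)\}^4$. Hence $K_\nu(x)\le\min\{1,s^2/(\nu^4x^2)\}$ on $[0,s]$, and

$$\int_0^sK_\nu\le2s/\nu^2 .$$

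If $x\le s/\nu^2$, then $\theta\le\pi/(2\nu)$, and so $K_\nu(x)\ge(2/\pi)^4>1/7$.

Put $a_0=600\kappa$ and $w=s/\nu_0^2\ge m$. For $x\in[w,s]$, choose $i$ with $4^i\le s/x<4^{i+1}$. Then $2^i\le\nu_0$. It follows that

$$h(x)\ge\frac{a_0L}{7m}\ \text{ on }[0,w],\qquad h(x)\ge\frac{a_0}{28x}\ \text{ on }[w,s].$$

In particular $H\ge85\kappa L$. Since $1+\log_2\nu_0\le\log(es)\le L$, we also have $H\le4a_0Lw/m$. The upper bound on $H$ follows from $w/m\le\max\{9s/(md^2),4\}$.

Next, $\bar F'(x)=x^{-2}\int_0^xuh(u)\,du\ge0$. The lower bounds on $h$ give

$$\bar F'(x)\ge\frac{a_0L}{14m}\ \text{ on }(0,w],\qquad \bar F'(x)\ge\frac{a_0}{112}\Big(\frac L{x^2}+\frac1x\Big)\ \text{ on }[w/2,s]. \tag{13}$$

To check the second bound, note that $x^2\bar F'(x)\ge a_0Lw/56$ on $[w/2,w]$. On $[w,s]$ we have $x^2\bar F'(x)\ge a_0Lw/14+a_0(x-w)/28$. Both bounds are at least $a_0(Lw+x)/112$, and $w\ge1$.

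Suppose that $r\le w/2$. The interval $[r,\min\{M,w\}]$ has length at least $m/2$, so (13) gives

$$\bar F(M)-\bar F(r)\ge\frac{a_0L}{28}\ge\frac{a_0}{56}\{\log(eM/r)+L/r\}.$$

Suppose instead that $r>w/2$. Since $M\ge2r$, (13) gives

$$\bar F(M)-\bar F(r)\ge\frac{a_0}{112}\Big(\frac L{2r}+\log\frac Mr\Big)\ge\frac{a_0}{280}\{\log(eM/r)+L/r\}.$$

As $a_0/280>2\kappa$, (5) holds in both cases. □

**Proof of Theorem 2** By Lemma 1, we may assume that $\gamma^2>128H$. Let $P_T$ be the projection onto the columns of $X$ indexed by $T$. Consider the following events.

(E1) $|\hat\alpha_k-\alpha_k|\le(2L)^{1/2}$ for every $k$.

(E2) $\xi_j^2\le2\kappa L$ for every $j$.

(E3) $\xi(B)^2/r\le2\kappa\{r\log(e|G_k|/r)+L\}$ for every $k\ge1$ and every $B\subset G_k$ with $1\le r=|B|\le|G_k|/2$.

(E4) $\|P_T\epsilon\|^2\le5L|T|$ for every $T$.

Gaussian tail bounds and $\binom Mr\le(eM/r)^r$ show that the first three events fail with probabilities at most $2se^{-L}$, $2pe^{-L}$ and $se^{-L}$. For (E4), we use

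$${\rm pr}\{\chi^2_l\ge l+2(lx)^{1/2}+2x\}\le e^{-x}$$

(Laurent and Massart 2000) with $x=lL$. The failure probability is at most $\sum_{l\ge1}\binom ple^{-lL}\le2pe^{-L}$. All four events therefore hold with probability at least $1-\delta$, and we work on their intersection.

By (E1), the numbers $0,\hat\alpha_1,\dots,\hat\alpha_K$ are at least $\gamma/2$ apart, and $\hat\beta^{\rm ora}=\hat\beta^{\rm ols}$. Let $S$ be the true support, and let $\beta\ge0$.

*Large supports.* Suppose that $l=\|\beta\|_0>3s$. Let $T$ be the union of $S$ and the support of $\beta$, so that $|T|\le4l/3$. Then

$$\|y-X\beta\|^2\ge\|\epsilon\|^2-\|P_T\epsilon\|^2,\qquad\|y-X\hat\beta^{\rm ols}\|^2\le\|\epsilon\|^2 .$$

By (12), $J_d(\beta)\ge Hl$ and $J_d(\hat\beta^{\rm ols})\le2Hs$. Hence

$$Q(\beta)-Q(\hat\beta^{\rm ols})\ge-10Ll/3+Hl-2Hs>(H-10L)l/3>0 . \tag{14}$$

*Small supports.* If $\|\beta\|_0\le3s$, then (A2) and (6) give

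$$Q(\beta)-Q(\hat\beta^{\rm ols})\ge R(\beta):=\sum_j\big(\tfrac12v_j^2-\xi_jv_j\big)+J_d(\beta)-J_d(\hat\beta^{\rm ols}). \tag{15}$$

We show that $R(\beta)>0$ unless $\beta=\hat\beta^{\rm ols}$. We first make two kinds of change to $\beta$, each of which strictly decreases $R$.

First, set each positive coordinate outside $S$ to zero. Each such change raises the sum in (15) by at most $\xi_j^2/2\le\kappa L$. It lowers the penalty by at least $H$.

Second, reset each $j\in S$ with $|v_j|\ge\gamma/4$ to $\hat\beta^{\rm ols}_j$. Since $|\xi_j|\le\gamma/16$, the sum falls by at least $v_j^2/4\ge\gamma^2/64>2H$. By (12), the penalty rises by at most $2H$.

It remains to treat vectors that vanish outside $S$ and satisfy $|v_j|<\gamma/4$ on $S$. Such a vector has support $S$, and its positive level sets refine the true groups. Consequently $R$ is a sum of contributions from the true groups.

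A group $G$ that is not split contributes $\sum_{j\in G}v_j^2/2$, because $\xi(G)=0$. Suppose that $G$ has size $M$ and is split into at least two pieces $B$. Its contribution is at least

$$\sum_B|B|\{\bar F(M)-\bar F(|B|)\}-\frac12\sum_B\frac{\xi(B)^2}{|B|}.$$

If one piece $B_0$ has more than $M/2$ elements, then $\xi(G)=0$ and the Cauchy–Schwarz inequality give

$$\frac{\xi(B_0)^2}{|B_0|}\le\sum_{B\ne B_0}\frac{\xi(B)^2}{|B|}.$$

Whether or not there is such a piece, the contribution is therefore at least

$$\sum_{B:\,|B|\le M/2}\Big[\,|B|\{\bar F(M)-\bar F(|B|)\}-\frac{\xi(B)^2}{|B|}\Big].$$

This sum is non-empty, and each term is positive by (5) and (E3). Thus $R\ge0$ on the remaining vectors, with equality only at $\hat\beta^{\rm ols}$. □

**Proof of Theorem 3** *Part 1.* Work on $\mathcal O$, where $\hat\beta^{\rm ora}=\hat\alpha\mathbf 1_G$ with $\hat\alpha>0$. Comparison with the zero vector in (6) gives

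$$s(p-s)\rho_2(\hat\alpha)\le\kappa s\hat\alpha^2/2 .$$

Let $\zeta=\max_{j\in G}(-\xi_j)$. Lower a coordinate attaining this maximum by

$$t=\hat\alpha\{(s-1)/(p-s)\}^{1/2},$$

which is at most $\hat\alpha$ for large $p$. Only its pairs inside $G$ can become more expensive. The penalty therefore rises by at most

$$(s-1)\rho_2(t)\le(s-1)\rho_2(\hat\alpha)\le\kappa t^2/2 .$$

The loss changes by at most $\kappa t^2/2-t\zeta$. Optimality of the oracle estimator forces

$$\zeta\le\kappa\hat\alpha\{(s-1)/(p-s)\}^{1/2}. \tag{16}$$

This condition does not involve $\rho_1$ or $\rho_2$, and $\hat\alpha=\gamma+O_p(s^{-1/2})$.

If $s$ is fixed and $\gamma^2=o(p)$, the right side of (16) tends to zero in probability. On the other hand, $\xi(G)=0$ gives $\zeta\ge|\xi_j|/(s-1)$ for any fixed $j\in G$, and ${\rm var}\,\xi_j\ge1/2$. So the probability of (16) tends to zero.

Now let $s\to\infty$. For distinct $j,j'\in G$,

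$${\rm var}(\xi_j-\xi_{j'})=\min_a\|X(e_j-e_{j'}-a\mathbf 1_G)\|^2\ge2 .$$

By the Sudakov–Fernique inequality, $E\zeta$ is at least the expected maximum of $s$ independent standard normal variables. By Gaussian concentration, $\zeta-E\zeta=O_p(\kappa^{1/2})$. See Adler and Taylor (2007, Chapter 2) for both results. Hence $\zeta\ge\{1-o_p(1)\}(2\log s)^{1/2}$. The right side of (16) is at most $\{1+o_p(1)\}\{(2-\eta)\log s\}^{1/2}$, which completes part 1.

*Part 2.* Put $z=X^\top y\sim N(\beta^0,I)$. Up to a constant, the loss is $\|z-\beta\|^2/2$, and $\xi=z-\hat\beta^{\rm ols}$. Take

$$\lambda_1=2\log p,\qquad\lambda_2=(1+\eta/4)(\log s)/s .$$

We first study, over $\mathbb R^p$, the criterion

$$Q_0(\beta)=\tfrac12\|z-\beta\|^2+\lambda_1\|\beta\|_0+\lambda_2\,\#\{j<j':\beta_j\ne\beta_{j'}\}.$$

With probability tending to one,

$$\max_j(z_j-\beta_j^0)^2<4\log p,\qquad\max_{j\in G}\xi_j^2\le(2+\eta/8)\log s,\qquad\sum_{j\in G}\xi_j^2\le2s .$$

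We work on this event. Since $\log p=o(p\lambda_2)$, the number $\gamma'=\gamma-4(\log p)^{1/2}$ is eventually positive and satisfies $\gamma'^2/2>p\lambda_2+\lambda_1$.

Let $D$ be a level set of $\beta$, with value $a$. Put $B=D\cap G$ and $B'=D\setminus G$, and write $\bar z_B$ for the mean of $z$ on $B$. We claim that

$$\tfrac12\sum_{j\in D}(z_j-a)^2+\lambda_1|D|I_{\{a\ne0\}}-\lambda_2|B||B'|\ \ge\ \tfrac12\sum_{j\in B}(z_j-\bar z_B)^2+\lambda_1|B|+\tfrac12\sum_{j\in B'}z_j^2 . \tag{17}$$

If $a=0$, the difference of the two sides is at least $|B|(\gamma'^2/2-\lambda_1-p\lambda_2)\ge0$. If $a\ne0$, we use $z_j^2/2<\lambda_1$ on $B'$. When both $B$ and $B'$ are non-empty, we also use

$$|B|(\bar z_B-a)^2+|B'|(\bar z_{B'}-a)^2\ge|B||B'|\gamma'^2/p\ge2\lambda_2|B||B'| .$$

This proves (17). Equality requires either $B=\emptyset$ and $a=0$, or $B'=\emptyset$ and $a=\bar z_B$.

Let $V$ be the number of unequal pairs of $\beta$ inside $G$. The total number of unequal pairs is at least $V+s(p-s)-\sum_D|B||B'|$. Summing (17) therefore gives

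$$Q_0(\beta)-Q_0(\hat\beta^{\rm ols})\ge\lambda_2V-\tfrac12\sum_{B\ne\emptyset}\xi(B)^2/|B| . \tag{18}$$

Let the largest piece $B$ have size $s-r$. Then $V\ge r(s-r)$ and $V\ge rs/2$. Fix $c_0\in(0,1)$ with $(1+\eta/4)(1-c_0)^2>1+\eta/16$.

If $1\le r\le c_0s$, then $\xi(G)=0$ gives

$$\sum_B\frac{\xi(B)^2}{|B|}\le\Big(r+\frac{r^2}{s-r}\Big)\max_{j\in G}\xi_j^2\le\frac{r(2+\eta/8)\log s}{1-c_0},$$

so the right side of (18) is positive. If $r>c_0s$, it is at least $(c_0/2)s\log s-s$, which is positive for large $s$. If $r=0$, the right side is zero, and equality in (18) requires $\beta=\hat\beta^{\rm ols}$. Thus $\hat\beta^{\rm ols}=\hat\beta^{\rm ora}$ is the unique minimizer of $Q_0$.

Let $Q_\tau$ be the truncated criterion with $\lambda_3=0$, and fix an outcome in the event above. The functions $Q_\tau$ are continuous and increase to $Q_0$ as $\tau\downarrow0$. Their minimizers are bounded. Any limit point $\beta^*$ of these minimizers satisfies $Q_{\tau'}(\beta^*)\le Q_0(\hat\beta^{\rm ols})$ for every $\tau'>0$. Hence $\beta^*=\hat\beta^{\rm ols}$.

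For small $\tau$ and $\beta$ near $\hat\beta^{\rm ols}$, the penalty terms that are non-zero at $\hat\beta^{\rm ols}$ stay constant. For the other terms we use $\min\{|x|/\tau,1\}\ge A|x|$, valid when $|x|\le1/A$ and $\tau\le1/A$. For a large enough $A$, these terms dominate

$$\xi^\top v=\sum_{j\notin G}\xi_jv_j+\frac1s\sum_{j<j',\ j,j'\in G}(\xi_j-\xi_{j'})(v_j-v_{j'}).$$

So $Q_\tau(\beta)-Q_\tau(\hat\beta^{\rm ols})\ge\|v\|^2/2$ on a neighborhood that does not depend on $\tau$, for all small $\tau$. It follows that $\hat\beta^{\rm ols}$ is the unique minimizer of $Q_\tau$ for all sufficiently small $\tau$.

By continuity of probability, a deterministic $\tau>0$ works on the event above, except on a set of probability at most $1/p$. Finally, the $\lambda_3$ term is non-negative and vanishes at $\hat\beta^{\rm ora}$, so adding it does not change the minimizer. □

**Proof of Theorem 4** Work on (E1), (E2) and (E4). In the present units, $\lambda=11\kappa L$ and $\tau=14(\kappa L)^{1/2}$. The fitted levels are positive, and they are more than $\tau$ apart from each other and from zero. Thus $\hat\beta^{\rm ora}=\hat\beta^{\rm ols}$ and $J^\circ(\hat\beta^{\rm ols})=\lambda|S|$.

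Supports larger than $3s$ are excluded by (14), with $\lambda$ in place of $H$. For other vectors, we use (15) with $J^\circ$ in place of $J_d$, and discard all pair penalties except those named below. Each positive coordinate outside $S$ contributes at least $\lambda-\kappa L>0$.

Fix a true group $G$. Call $j\in G$ *far* if $|v_j|\ge\tau/2$, and *near* otherwise. Since $|\xi_j|\le\tau/8$, a far coordinate contributes at least $\tau^2/16-\lambda>\kappa L$. Here the subtraction allows for $\beta_j=0$. If all coordinates of $G$ are far, the total contribution of $G$ is positive.

Otherwise, choose a near coordinate $j_0$, and put $B=\{j\in G:\beta_j=\beta_{j_0}\}$. Near coordinates are positive. Each near $j\notin B$ forms a penalized pair with $j_0$, so it contributes at least $\lambda-\kappa L>\kappa L$. The set $B$ contributes at least

$$-\frac{\xi(B)^2}{2|B|}=-\frac{|\xi(B)|\,|\xi(G\setminus B)|}{2|B|}\ge-\kappa L\,|G\setminus B| .$$

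The total contribution of $G$ is therefore positive if $B\ne G$. If $B=G$, it equals $|G|v_{j_0}^2/2$. Hence $\hat\beta^{\rm ora}$ is the unique minimizer. □

## References

Adler, R. J., Taylor, J. E. (2007). *Random fields and geometry*. New York: Springer.

Behdin, K., Benbaki, R., Radchenko, P., Mazumder, R. (2026). *Modeling with categorical features via exact fusion and sparsity regularisation*. arXiv:2603.25854.

Bondell, H. D., Reich, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, *64*, 115–123.

Borwein, P., Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. New York: Springer.

Ehlich, H., Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, *86*, 41–44.

Fortunato, S., Barthélemy, M. (2007). Resolution limit in community detection. *Proceedings of the National Academy of Sciences*, *104*, 36–41.

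Ke, Z. T., Fan, J., Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association*, *110*, 175–194.

Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, *28*, 1302–1338.

Ma, S., Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, *112*, 410–423.

Minsky, M., Papert, S. (1969). *Perceptrons*. Cambridge: MIT Press.

Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, *4*, 301–313.

Petralia, F., Rao, V., Dunson, D. B. (2012). Repulsive mixtures. *Advances in Neural Information Processing Systems*, *25*.

Qin, S., Ding, H., Wu, Y., Liu, F. (2021). High-dimensional sign-constrained feature selection and grouping. *Annals of the Institute of Statistical Mathematics*, *73*, 787–819.

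She, Y. (2010). Sparse regression with exact clustering. *Electronic Journal of Statistics*, *4*, 1055–1096.

Shen, X., Huang, H. C. (2010). Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association*, *105*, 727–739.

Shen, X., Huang, H. C., Pan, W. (2012). Simultaneous supervised clustering and feature selection over a graph. *Biometrika*, *99*, 899–914.

Stokell, B. G., Shah, R. D., Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society: Series B*, *83*, 579–611.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society: Series B*, *67*, 91–108.

Wang, W., Wu, S., Zhu, Z., Zhou, L., Song, P. X.-K. (2022). *Supervised homogeneity fusion: A combinatorial approach*. arXiv:2201.01036.

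Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, *47*, 857–883.

Zhang, Y., Wainwright, M. J., Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, *11*, 752–799.

Zhu, Y., Shen, X., Pan, W. (2013). Simultaneous grouping pursuit and feature selection over an undirected graph. *Journal of the American Statistical Association*, *108*, 713–725.
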